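# Harvesting of Interacting Stochastic Populations: Confinement and the Large-Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study harvesting and renewing of several interacting populations under mixed regular-singular control, with regime switching and a state constraint. The noise is multiplicative, and the drift is of Lotka–Volterra type up to terms of linear growth. Prices are constant and satisfy a condition that keeps the value finite. For one species, the population should be kept in a bounded set, and very large noise reduces the value to that of immediate liquidation. We show that for several species both principles depend on copositivity of the price-weighted interaction matrix. Confinement to a box costs nothing under an M-matrix condition, which is equivalent to strict copositivity for two species, competitive systems, mutualistic systems and food chains. If copositivity fails, no box works for all initial states. When every species is subject to noise, we identify the large-noise limit of the value function. It is the liquidation value in the copositive case, and under common noise only in that case. Even under independent noises, the limit can be strictly larger than both the liquidation value and the noise-free value.

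**Key words.** Harvesting problem, interacting populations, singular control, copositive matrix, large noise, Markovian switching

## 1 Introduction

This paper asks whether two basic principles of stochastic harvesting survive when species interact. Harvesting of one population by singular control is well understood; see [1, 2, 15]. Tran, Le and Yin [16] studied a model that also includes renewing, a regular control, regime switching and a state constraint. They concluded that the population should be kept in a bounded set. They also proved that the value function tends to the proceeds of immediate liquidation as the noise intensity grows, and they observed numerically that renewing then stops. They left the multi-species versions of both results open.

Much less is known for several species; see [9, 10, 14, 17]. The problem need not be concave, so methods based on convexity, such as those of [7], are not available. Hening, Tran, Phan and Yin [10, Remark 2.13] conjectured that, generically, nothing is lost by confining the populations to a large box. Their numerical scheme approximates the confined problem. For bounded renewing rates, [9, Proposition 2.3] states this under a sign condition on the price-weighted drift, but Example 5.2 below is a counterexample to that statement. The effect of large noise on harvested Kolmogorov systems is discussed in [17]. To our knowledge, no large-noise limit other than liquidation has been found for such systems.

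We work with multiplicative noise, constant prices and drifts that are of Lotka–Volterra type at large population sizes; see assumption (A). Let $M$ be the symmetric part of the interaction matrix, after its rows are weighted by the harvesting prices. Recall that $M$ is *copositive* if $x\cdot Mx\ge0$ for all $x\ge0$, and *strictly copositive* if the inequality is strict for $x\neq0$. Our contributions are the following.

(i) Suppose that, in each regime, $M$ is positive definite after its positive off-diagonal entries are deleted. Then confinement to any sufficiently large box costs nothing (Theorem 3.4). If $M$ is not copositive and all species are noisy, the equality conjectured in [10] fails for arbitrarily large boxes (Theorem 3.5). For two species, competitive or mutualistic communities, and food chains, only borderline matrices remain undecided.

(ii) When all species are noisy, the large-noise limit exists, and we identify it (Theorems 4.1 and 4.2). It does not depend on the growth rates, the discount rate, the switching rates or the regular control. It does depend on the interactions.

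(iii) The limit is the liquidation value for every noise structure if and only if $M$ is copositive. In that case the error at intensity $N$ is $O(N^{-2}\log N)$ (Theorem 4.3).

(iv) Suppose the only constraint is nonnegativity and no two species have identical noise. Then the limit is linear, with effective prices that can exceed the market prices. We compute such a price explicitly in a limit of small renewing costs (Theorem 4.4).

The mechanism behind (ii)–(iv) is as follows. A very noisy population is nearly a martingale. It usually collapses at once, but with probability of order $N^{-2}$ it first reaches a size of order $N^2$. At that size the interactions act as fast as the noise, and they may convert cheap biomass into valuable biomass. These rare outbreaks contribute an amount of order one to the value. Similar spikes occur in strong-noise limits of uncontrolled equations [3, 5].

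Section 2 formulates the problem. Section 3 treats confinement, and Section 4 treats large noise. Section 5 gives two examples, and Section 6 lists what remains open.

## 2 Formulation

Let $w(\cdot)$ be an $n$-dimensional Brownian motion. Let $\Lambda(\cdot)$ be an independent Markov chain on a finite set $\mathcal M$ with generator $\Gamma$. We use the augmented filtration that they generate.

**Notation.** For $x,y\in\mathbb R^d$, put $|x|=\sum_i|x_i|$ and $x\circ y=(x_iy_i)_i$. The Euclidean norm is $\|\cdot\|$. Inequalities, minima, positive parts and exponentials of vectors are taken coordinatewise. The unit vectors are $e_i$, and $\mathbf 1=\sum_i e_i$. The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line.

Fix $\lambda\in\mathbb R^d_+$ and put $\mathcal S=\lambda+\mathbb R_+^d$. The controlled populations satisfy
$$
dX=b(X,\Lambda,C)\,dt+N\,X\circ\sigma(\Lambda)\,dw-dY+dZ,\qquad X(0-)=x,\quad \Lambda(0)=\alpha, \tag{2.1}
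$$
where
$$
b(x,\alpha,c)=-x\circ A(\alpha)x+h(x,\alpha,c).
$$
Here $N\ge0$ is the noise intensity, $A(\alpha)$ is a $d\times d$ matrix, and $\sigma(\alpha)$ is a $d\times n$ matrix with rows $\sigma_i(\alpha)$. The regular control $C$ takes values in a compact set $\mathcal U$. The processes $Y$ and $Z$ record cumulative harvesting and renewing.

**Control strategy.** A strategy $\Psi=(C,Y,Z,\tau)$ belongs to $\mathcal A_{x,\alpha}$ if the following hold.

- (a) $C$ is progressively measurable and $\tau\le\infty$ is a stopping time. The processes $Y,Z$ are adapted, right-continuous and nondecreasing, vanish at $0-$, and satisfy $\Delta Y_i\Delta Z_i=0$.
- (b) Equation (2.1) has a solution that stays in $\mathcal S$ up to and including time $\tau$.
- (c) $\mathbb E\int_0^\tau e^{-\delta t}|dZ|<\infty$, where $\delta>0$ is the discount rate.

Integrals against $dY$ and $dZ$ include both endpoints. Given price vectors $q,r$ and a running payoff $p$, set
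$$
\Pi(t)=\int_0^{t\wedge\tau}e^{-\delta s}\big[p(X,\Lambda,C)\,ds+q\cdot dY-r\cdot dZ\big],
$$
$$
J(\Psi)=\mathbb E\,\Pi(\tau),\qquad V(x,\alpha)=\sup_{\Psi\in\mathcal A_{x,\alpha}}J(\Psi).
$$
We write $V_N$ when $N$ varies. We write $V^U$ for the supremum over strategies with $X(t)\le U\mathbf 1$ on $[0,\tau]$. The *liquidation value* is $q\cdot(x-\lambda)$.

For a price vector $\nu$, let
$$
Q^\nu_\alpha(x)=\sum_i\nu_ix_i(A(\alpha)x)_i .
$$
This is the rate at which interactions destroy value at prices $\nu$. We have $Q_\alpha^q(x)=x\cdot M(\alpha)x$, where
$$
M_{ij}(\alpha)=\tfrac12\big(q_iA_{ij}(\alpha)+q_jA_{ji}(\alpha)\big).
$$

The following assumption is in force throughout.

**(A)**

- (a) The functions $h$ and $p$ are continuous on $\mathcal S\times\mathcal M\times\mathcal U$ and locally Lipschitz in $x$. They satisfy
$$|h|+|p|\le K|x|,\qquad (1+x_i)\big(|\partial_ih|+|\partial_ip|\big)\le K(1+|x|)\quad\text{for all } i.$$
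- (b) We have $0<q_i<r_i$ for all $i$. For each $\alpha$ there is $\nu(\alpha)$ with $q\le\nu(\alpha)\le r$ such that $Q_\alpha^{\nu(\alpha)}$ is strictly copositive.

**Remark 2.1.** Part (a) allows linear growth, migration, harvesting efforts and Holling type II terms. Part (b) rules out unlimited profit from buying biomass and converting it. The vector $\nu$ is analogous to a consistent price system in a market with transaction costs [11]. Part (b) holds for every Volterra–Lyapunov stable system once renewing is expensive enough.

The manager may stop at any time up to the exit time from $\mathcal S$, which is the horizon used in [16]. For $\lambda=0$, stopping adds nothing, since one can sell everything and remain at $0$. The horizon is then that of [10].

**Remark 2.2.** Two devices will be used repeatedly. First, opposite trades at the same instant can be netted without loss. Second, an adapted term $v(t)$ can be added to the drift *by trading*, that is, by adding $v^+dt$ to $dZ$ and $v^-dt$ to $dY$. This costs at most $K|v|\,dt$.

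## 3 Properties of the Value Function

In this section $N$ is fixed, and the noise may be degenerate. As is classical in harvesting theory [1, 6], we rewrite the payoff in terms of a running rent. Put
$$
k=r-q,\qquad \pi=q\cdot\big(b-\delta(x-\lambda)\big)+p,\qquad W=V-q\cdot(x-\lambda),
$$
$$
\widetilde J(\Psi)=\mathbb E\int_0^\tau e^{-\delta t}\big[\pi(X,\Lambda,C)\,dt-k\cdot dZ\big].
$$

**Lemma 3.1.** *For $\Psi\in\mathcal A_{x,\alpha}$, with constants independent of $N$,*
$$
J(\Psi)+\kappa\,\mathbb E\int_0^\tau e^{-\delta t}\big(|X|^2dt+|dZ|\big)\le K(1+|x|). \tag{3.1}
$$
*Moreover, $V$ is Lipschitz with $q\le\nabla V\le r$, and $W=\sup_\Psi\widetilde J\ge0$.*

*Proof.* Strict copositivity is an open condition, so we may assume $\nu_i(\alpha)<r_i$ for all $i$ and $\alpha$. We have
$$\nu\cdot b+(\Gamma\nu-\delta\nu)\cdot x+|p|\le K-\kappa|x|^2 .$$
Apply Itô's formula to the nonnegative process $e^{-\delta t}\nu(\Lambda)\cdot X$, localize, and use monotone convergence. This shows that $J$ is well defined and gives (3.1).

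Trading from $x$ to $y$ at time zero gives
$$V(x,\alpha)\ge V(y,\alpha)+q\cdot(x-y)^+-r\cdot(y-x)^+ .$$
The gradient bounds follow.

Finally, apply Itô's formula to $e^{-\delta t}q\cdot(X-\lambda)$ on $[0,\tau\wedge T]$. By (3.1), we may let $T\to\infty$ along a sequence on which $e^{-\delta T}\mathbb E[|X(T)|1_{\{\tau>T\}}]\to0$. We obtain
$$J+\mathbb E\big[1_{\{\tau<\infty\}}e^{-\delta\tau}q\cdot(X(\tau)-\lambda)\big]=q\cdot(x-\lambda)+\widetilde J .$$
The left side lies between $J$ and $V$, because a final sale can be added to $\Psi$. Hence $W=\sup\widetilde J$. Taking $\tau=0$ without trading gives $W\ge0$. $\square$

The next lemma replaces regularity of $V$. It uses the invariance of the noise under coordinatewise scaling, in the spirit of Krylov's method of shaking the coefficients [13]. Let $\rho$ be a smooth probability density with compact support in $(0,1)^d$. For $0<\eta<1$ and a function $v$ on $\mathcal S\times\mathcal M$, put
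$$
v^\eta(x,\alpha)=\int v\big(e^{z}\circ(x+\eta^2\mathbf 1),\alpha\big)\rho_\eta(z)\,dz,\qquad \rho_\eta(z)=\eta^{-d}\rho(z/\eta).
$$
Let $\mathcal L^c$ be the generator of $(X,\Lambda)$ when $C\equiv c$ and $Y=Z=0$.

**Lemma 3.2.** *Let $\Psi\in\mathcal A_{x,\alpha}$, and let $\theta\le\tau$ be a stopping time.*

*(a) If $\theta$ is bounded, then $V(x,\alpha)\ge\mathbb E[\Pi(\theta)+e^{-\delta\theta}V(X(\theta),\Lambda(\theta))]$.*

*(b) The function $V^\eta$ is nonnegative and smooth on $\mathcal S$, with $q\le\nabla V^\eta\le e^\eta r$. For all $c$,*
$$(\mathcal L^c-\delta)V^\eta+p\le K\eta(1+|x|^2).$$

*(c) $J(\Psi)\le\mathbb E[\Pi(\theta)+1_{\{\theta<\tau\}}e^{-\delta\theta}V(X(\theta),\Lambda(\theta))]$.*

*Parts (b) and (c) also hold with $(V,J,p,q,r)$ replaced by $(W,\widetilde J,\pi,0,k)$.*

*Proof.* (a) Choose a finite grid in a large ball. If $X(\theta)$ lies in the ball, trade to a nearest grid point and follow a nearly optimal strategy for that point, driven by the shifted noise. Otherwise stop. Apply the strong Markov property, refine the grid, and enlarge the ball.

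(b) For $y$ in the interior of $\mathcal S$, let $\bar V(y,\alpha)=\int V(e^z\circ y,\alpha)\rho_\eta(z)dz$. This is a convolution in logarithmic coordinates. Hence $\bar V$ is smooth, $q\le\nabla\bar V\le e^\eta r$, and $|y_j\partial_{ij}\bar V|\le K/\eta$.

Let $\xi$ solve (2.1) from $y$ with $C\equiv c$ and $Y=Z=0$. Let $\theta$ be the minimum of $t$ and the exit time from a small ball around $y$. The path $e^z\circ\xi$ is obtained by trading at the rate $e^z\circ b(\xi)-b(e^z\circ\xi)$, whose size is at most $K\eta(1+|\xi|^2)$. By (a),
$$
V(e^z\circ y,\alpha)\ge\mathbb E\Big[\int_0^\theta e^{-\delta s}\big(p(\xi,\Lambda,c)-K\eta(1+|\xi|^2)\big)ds+e^{-\delta\theta}V(e^z\circ\xi(\theta),\Lambda(\theta))\Big].
$$
Integrate against $\rho_\eta$, apply Dynkin's formula, and let $t\downarrow0$. This proves the differential inequality for $\bar V$.

Now put $y=x+\eta^2\mathbf 1$. Since $|y_iy_j-x_ix_j|\le\eta^2(y_i+y_j)$, moving the coefficients from $y$ to $x$ causes an error of at most $K\eta(1+|x|)$.

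(c) Apply Itô's formula to $e^{-\delta t}V^\eta(X,\Lambda)$ between $\theta\wedge T$ and $\tau\wedge T$. Using (b) and (3.1), let $\eta\downarrow0$ and then $T\to\infty$.

Finally, $W^\eta$ differs from $V^\eta-q\cdot(x-\lambda)$ by an affine function with coefficients $O(\eta)$. This gives the differential inequality for $W^\eta$, and the rest follows as before. $\square$

The central observation is that a bound on $\nabla W$ lets us renew at a reduced price without changing the value. Suppose that
$$
\partial_iW(x,\alpha)\le\psi_i(x_i)\quad\text{for all } i,\alpha \text{ and almost all } x, \tag{3.2}
$$
where $\psi_i\le k_i$ is continuous and nonincreasing. For a function $f$ on $\mathbb R_+$, let $f\star dZ_i$ denote $f(X_i)\,dZ_i$ on the continuous part of $Z_i$, and $\int_{X_i(t-)}^{X_i(t)}f(z)dz$ at a jump of $Z_i$. We have $0\le\partial_iW^\eta\le e^\eta\psi_i(x_i)$. The proof of Lemma 3.2(c) therefore gives, for every $\Psi\in\mathcal A_{x,\alpha}$,
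$$
\mathbb E\int_0^\tau e^{-\delta t}\Big[\pi\,dt-\sum_i\psi_i\star dZ_i\Big]\le W(x,\alpha). \tag{3.3}
$$

We combine this with a coupling of the kind that links singular control to optimal stopping [12]. Fix an index $j$, a point $x\in\mathcal S$ with $x_j>2\lambda_j$, a number $s\in(0,1)$, and $\Psi\in\mathcal A_{x+se_j,\alpha}$. Let $\mathcal E$ be the stochastic exponential of $N\int\sigma_j(\Lambda)dw$. Define
$$
m(t)=\Big(s-\int_0^t\mathcal E^{-1}dY_j\Big)^+,\qquad \widehat X=X-m\,\mathcal E\,e_j .
$$
Thus $\widehat X$ starts at $x$ and skips the harvests of species $j$ until it meets $X$.

Let $\varphi(y,e,\alpha')\ge0$ be smooth in $(y,e)$ and bounded together with its derivatives. Assume that $\varphi(x,1,\alpha)=0$, and that $\varphi\ge1$ if $y_j\le x_j/2$ or $|e-1|\ge1/2$. Put $\varphi(t)=\varphi(\widehat X(t),\mathcal E(t),\Lambda(t))$ and
$$\theta=\tau\wedge\inf\{t:\ m(t)=0\ \text{ or }\ \varphi(t)\ge1\}.$$
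Let $G(t)$ be the drift of $\varphi(t)$ produced by $b$, the noise and the switching. Let $\Theta(t)$ be the total increase of $\varphi(t)$ caused by $Z$ and by the $Y_i$ with $i\ne j$.

**Lemma 3.3.** *Under (3.2),*
$$
\widetilde J(\Psi)-W(x,\alpha)\le\mathbb E\int_0^\theta e^{-\delta t}D\,dt+2\psi_j(x_j/2)\,\mathbb E\int_0^\theta e^{-\delta t}m\,(G\,dt+d\Theta), \tag{3.4}
$$
*where, suppressing $\Lambda$ and $C$,*
$$D=\pi(X)-\pi(\widehat X)+\sum_i\psi_i(\widehat X_i)\,|b_i(X)-b_i(\widehat X)|.$$

*Proof.* The process $\widehat X$ has drift $b(X)$, noise $N\widehat X\circ\sigma\,dw$, and renewing process $Z$. Its harvesting process is $Y+e_j\int\mathcal E\,dm$. This is nondecreasing, and its $j$th component vanishes while $m>0$. Hence $\widehat X\in\mathcal S$ on $[0,\theta]$, and $\widehat X_j(\theta)\ge x_j/2$ if $m(\theta)>0$.

Construct a strategy from $x$ as follows. Follow $\widehat X$ until $\theta$, supplying $b(X)-b(\widehat X)$ by trading. If $\theta<\tau$, renew the amount $m(\theta)\mathcal E(\theta)$ of species $j$, and follow $X$ afterwards. That amount is at most $2m(\theta)\varphi(\theta)$. By (3.3),
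$$
W(x,\alpha)\ge\widetilde J(\Psi)-\mathbb E\int_0^\theta e^{-\delta t}D\,dt-2\psi_j(x_j/2)\,\mathbb E\big[e^{-\delta\theta}m(\theta)\varphi(\theta)\big].
$$
The product rule gives $d(m\varphi)=m(t)\,d\varphi+\varphi(t-)\,dm\le m(t)\,d\varphi$. Since $\varphi(0-)=0$, Itô's formula yields (3.4). $\square$

We can now prove confinement under the following condition.

**(B)** For each $\alpha$, the matrix obtained from $M(\alpha)$ by replacing its positive off-diagonal entries with zero is positive definite.

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse [4, Chapter 6]. So (B) provides a vector $u=u(\alpha)$ with positive entries such that
$$
M_{jj}u_j>\sum_{i\ne j}M_{ij}^-u_i\quad\text{for all } j. \tag{3.5}
$$

**Theorem 3.4.** *Assume (A) and (B). There is $U_0$ such that, for all $U\ge U_0$ and $(x,\alpha)\in\mathcal S\times\mathcal M$,*
$$
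V(x,\alpha)=V^U(x,\alpha)=V(x\wedge U\mathbf 1,\alpha)+q\cdot(x-U\mathbf 1)^+ . \tag{3.6}
$$
*Any optimal strategy satisfies $X(t)\le U_0\mathbf 1$ for all $t<\tau$, almost surely.*

*Proof.* By (B), $M(\alpha)$ is strictly copositive, so $\pi\le K-\kappa|x|^2$. For $\zeta\in(0,1)$, call $\Psi$ *$\zeta$-optimal* if $\widetilde J(\Psi)\ge W-\zeta$ at its initial state. Every such strategy satisfies
$$
\mathbb E\int_0^\tau e^{-\delta t}|X|^2dt\le K, \tag{3.7}
$$
with $K$ independent of the initial state. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

*Step 1: decay of the gradient.* Let $R=x_j$ be large. Apply Lemma 3.3 to a $\zeta$-optimal $\Psi$, with $\psi=k$ and
$$\varphi=\chi(2-2y_j/R)+\chi(2|e-1|).$$
Then $\Theta=0$. Before $\theta$ we have $|X|\ge R/2$, and therefore
$$D\le Ks(1+|X|)\le Ks|X|^2/R,\qquad G\le K\big(1+|b_j(X)|/R\big)\le K|X|^2/R .$$
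Use (3.7) and let $\zeta\downarrow0$. This gives $W(x+se_j,\alpha)-W(x,\alpha)\le Ks/x_j$.

Consequently (3.2) holds with $\psi_i(z)=\min\{k_i,K_1/z\}$ for some $K_1$. We use these functions from now on. Choose $R_0$ so that $\psi_i\le k_i/2$ on $(R_0,\infty)$ for all $i$. By (3.3), every $\zeta$-optimal strategy satisfies
$$
\sum_i\mathbb E\int_0^\tau e^{-\delta t}\,1_{(R_0,\infty)}\star dZ_i\le K\zeta . \tag{3.8}
$$

*Step 2: exact vanishing of the gradient.* Fix $\alpha$. By (3.5), there is $\beta\in(0,1/4)$ such that
$$(1-2\beta)M_{jj}u_j>(1+\beta)\sum_{i\ne j}M^-_{ij}u_i\quad\text{for all } j.$$
Let $R$ be large, and let $x\in\mathcal S$ satisfy
$$
x\le Ru,\qquad x_j\ge(1-\beta)Ru_j . \tag{3.9}
$$
Apply Lemma 3.3 to a $\zeta$-optimal $\Psi$, with
$$
\varphi=\sum_i\chi\Big(\frac{y_i-Ru_i}{\beta Ru_i}\Big)+\chi\Big(\frac{(1-\beta)Ru_j-y_j}{\beta Ru_j}\Big)+\chi(2|e-1|)+1_{\{\alpha'\ne\alpha\}} .
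$$
Before $\theta$ we have $\Lambda=\alpha$, $\widehat X\le(1+\beta)Ru$ and $\widehat X_j\ge(1-2\beta)Ru_j$. On the segment from $\widehat X$ to $X$, assumption (A)(a) gives $|\partial_jh|+|\partial_jp|\le K$. Using $z\psi_i(z)\le K_1$, we find on this segment that
$$\partial_j\pi\le K-\kappa R,\qquad \psi_i(\widehat X_i)\,|\partial_jb_i|\le K\quad\text{for all } i.$$
Since $\mathcal E\ge1/2$, it follows that $D\le-\kappa Rm$ for large $R$.

Next, $G\le KR$ and $\psi_j(x_j/2)\le K/R$. Harvesting a species $i\ne j$ cannot increase $\varphi$. Renewing increases it only at levels above $R_0$. By (3.8), the contribution of $\Theta$ is therefore at most $K\zeta$. Thus (3.4) gives
$$
W(x+se_j,\alpha)-W(x,\alpha)\le K\zeta+(K-\kappa R)\,\mathbb E\int_0^\theta e^{-\delta t}m\,dt .
$$
So there is $R_1$ such that $W(x+se_j,\alpha)=W(x,\alpha)$ whenever $R\ge R_1$, $s\in(0,1)$ and (3.9) holds.

Let $R\ge R_1$ and $(1-\beta)R\le R'\le R$. For any $x\in\mathcal S$, we can move from $x\wedge R'u$ to $x\wedge Ru$ one coordinate at a time, with (3.9) valid for the moving coordinate. Hence $W(x\wedge Ru,\alpha)$ is constant for $R\ge R_1$. Since $W$ is nondecreasing and $\mathcal M$ is finite, there is $U_1$ such that
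$$
W(x,\alpha)=W(x\wedge U\mathbf 1,\alpha)\quad\text{for all }U\ge U_1\text{ and all }(x,\alpha). \tag{3.10}
$$

*Step 3: confinement.* By (3.10), $W^\eta$ does not depend on $x_i$ in the region $x_i\ge U_1$. Put $y=x\wedge(U_1+1)\mathbf 1$. The values of $(\mathcal L^c-\delta)W^\eta$ at $x$ and at $y$ differ only through the drifts $b_i$ with $x_i\le U_1$. They therefore differ by at most $K(1+|x|)$. The value at $y$ is at most $K$, by Lemma 3.2(b).

Since $\pi\le K-\kappa|x|^2$, there is $R_2\ge\max\{R_0,U_1\}$ such that
$$(\mathcal L^c-\delta)W^\eta+\pi\le K\eta(1+|x|^2)-1_{\{|x|>R_2\}} .$$
Apply Itô's formula and let $\eta\downarrow0$. Every $\zeta$-optimal strategy then satisfies
$$
\mathbb E\int_0^\tau e^{-\delta t}1_{\{|X|>R_2\}}dt\le\zeta . \tag{3.11}
$$
An optimal strategy is $\zeta$-optimal for every $\zeta$. By right-continuity, it has $|X(t)|\le R_2$ for all $t<\tau$.

Set $U_0=2R_2$. From any $x$, harvest to $x\wedge U_1\mathbf 1$ and follow a $\zeta$-optimal strategy from there. Let $\theta$ be the first time that $\max_iX_i\ge U_0$. Apply Itô's formula to $e^{-\delta t}\sum_i\chi(X_i/R_2-1)$. By (3.8) and (3.11),
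$$\mathbb E\big[e^{-\delta\theta}1_{\{\theta\le\tau\}}\big]\le K\zeta .$$
Stop at $\theta\wedge\tau$, and omit any trade at $\theta$. The new strategy stays below $U_0\mathbf 1$. Since $\pi\le K$, this lowers $\widetilde J$ by at most $K\zeta$. Hence $V^{U_0}=V$. $\square$

**Theorem 3.5.** *Assume (A), and suppose that $M(\alpha)$ is not copositive for some $\alpha$.*

*(a) We have $W(R\mathbf 1,\alpha)\ge\kappa R$ for large $R$. Hence, for every $U$, the function $V$ differs somewhere from each of the other two expressions in (3.6).*

*(b) If also $N>0$ and $\sigma_i(\alpha)\neq0$ for all $i$, there are arbitrarily large $U$ such that $V^U(U\mathbf 1,\alpha)<V(U\mathbf 1,\alpha)$.*

*Proof.* (a) Choose a closed ball $B$ in the open orthant, with center $v$, on which $Q^q_\alpha<0$. For large $R$, we have $RB\subset\mathcal S$, and in regime $\alpha$ we have $\pi\ge\kappa R^2$ and $|b|\le KR^2$ on $RB$.

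Start from $Rv$ and use no singular control. Stop at time $t_0/R$, or earlier if the regime changes or the state leaves $RB$. If $t_0$ is small, the drift covers less than half the radius of $RB$. The martingale part has variance $O(R)$. So the probability of stopping early tends to zero, and $W(Rv,\alpha)\ge\kappa R$. Monotonicity of $W$ gives the first claim. The other two expressions in (3.6) exceed $q\cdot(x-\lambda)$ by a bounded amount, which gives the second.

(b) The function $\bar W(R)=W(R\mathbf 1,\alpha)$ is Lipschitz and unbounded. So there are arbitrarily large $U$ with $\bar W(U)>0$ and $\bar W'(U)>0$. Fix one, and consider any strategy that starts from $U\mathbf 1$ and stays below $U\mathbf 1$. Lemma 3.2(c) gives
$$\widetilde J\le Kt+\mathbb E\,\Xi,\qquad \Xi=1_{\{t<\tau\}}W(X(t),\alpha)-e^{-\delta t}k\cdot Z(t\wedge\tau)\le\bar W(U).$$

Let $H_t$ be the event that no switch occurs on $[0,t]$, that $\sup_{s\le t}\|w(s)\|\le K\sqrt t$, and that for each $i$ there is $s_i\le t$ with $\sigma_i(\alpha)\cdot(w(t)-w(s_i))\le-\sqrt t$. By Brownian scaling and the support theorem, $\mathbb P(H_t)\ge\kappa$ for $t\le1$.

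For small $t$, variation of constants on $[s_i,t]$ gives
$$X_i(t)\le Ue^{-N\sqrt t}+Kt+2Z_i(t)\quad\text{on }H_t\cap\{t<\tau\}.$$
On this event, either $|Z(t)|\ge\kappa\sqrt t$ or $X(t)\le(U-\kappa\sqrt t)\mathbf 1$. On $\{\tau\le t\}$ we have $\Xi\le0$. Hence $\Xi\le\bar W(U)-\kappa\sqrt t$ on $H_t$, and
$$\widetilde J\le\bar W(U)+Kt-\kappa\sqrt t .$$
The constants do not depend on the strategy, so it suffices to take $t$ small. $\square$

**Corollary 3.6.** *Assume (A). Suppose that, in each regime, $M_{ij}\le0$ whenever $i\ne j$ are joined by a chain of negative entries of $M$. Then (3.6) holds for large $U$ if every $M(\alpha)$ is strictly copositive, and only if every $M(\alpha)$ is copositive.*

*Proof.* The matrix in (B) is block diagonal, and its blocks are principal submatrices of $M$ with nonpositive off-diagonal entries. Replacing each $x_i$ by $|x_i|$ cannot increase the quadratic form of such a block. So strict copositivity implies (B). Now apply Theorems 3.4 and 3.5. $\square$

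The sign hypothesis holds if $d\le2$, if the off-diagonal entries of each $A(\alpha)$ have one sign, or if the interaction graph has no cycles.

## 4 Impact of Large White Noise

In this section we assume that $\sigma_i(\alpha)\ne0$ for all $i$ and $\alpha$. Constants do not depend on $N$ or $\varepsilon$ unless indicated.

Fix $\alpha$ and suppress it when convenient. For $0<\varepsilon\le1$, define the *outbreak problem* by
$$
dX=-\varepsilon X\circ AX\,dt+X\circ\sigma\,dw-dY+dZ,\qquad X\in\mathcal S\text{ on }[0,\tau]. \tag{4.1}
$$
Its strategies are adapted to $w$, with $\tau<\infty$ almost surely and $\mathbb E|Z(\tau)|<\infty$. Its payoff is undiscounted:
$$\Pi(t)=q\cdot Y(t\wedge\tau)-r\cdot Z(t\wedge\tau),\qquad F^\lambda_\varepsilon(x,\alpha)=\sup\mathbb E\,\Pi(\tau).$$
Write $F=F_1^0$. By scaling, $F^0_\varepsilon(x)=F(\varepsilon x)/\varepsilon$.

The arguments of Lemma 3.1, with Itô's formula applied to $\nu\cdot(X-\lambda)$, give
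$$
q\cdot(x-\lambda)\le F_\varepsilon^\lambda(x)\le\nu\cdot(x-\lambda),\qquad q\le\nabla F_\varepsilon^\lambda\le r . \tag{4.2}
$$
The upper bound holds for every $\nu$ between $q$ and $r$ for which $Q^\nu$ is copositive. The same computation shows that, if $\mathbb E\Pi(\tau)\ge0$ and $\theta\le\tau$ is a stopping time, then
$$
\mathbb E\Big[\varepsilon\int_0^\tau|X|^2dt+|Z(\tau)|+|X(\theta)|+|X(\theta-)|\Big]\le K|x| . \tag{4.3}
$$
We always choose nearly optimal strategies with nonnegative expected payoff. Lemma 3.2 holds for $F_\varepsilon^\lambda$, with $\delta=0$ and $p=0$, by the same proof.

**Theorem 4.1.** *Assume (A) and that all $\sigma_i(\alpha)\neq0$. For $N\ge2$ and $\varepsilon=N^{-2}$,*
$$
\big|V_N(x,\alpha)-F^\lambda_\varepsilon(x,\alpha)\big|\le K(1+|x|)\frac{\log N}{N^2}.
$$

*Proof.* Consider either a strategy for (2.1) with $J\ge0$, or a strategy for (4.1) with $\mathbb E\Pi(\tau)\ge0$ run at speed $N^2$. In both cases the noise has intensity $N$, the drift is bounded by $K(1+|X|^2)$, and
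$$\mathbb E\int_0^\tau e^{-\delta t}(|X|^2dt+|dZ|)\le K(1+|x|).$$
We claim that
$$
\mathbb E\int_0^\tau e^{-\delta t}|X|\,dt\le K(1+|x|)N^{-2}\log N . \tag{4.4}
$$
Let
$$f(z)=\int_0^z\log\frac{s+N^2}{s+N^{-2}}\,ds .$$
This function is concave, $0\le f'\le4\log N$, and $z^2f''(z)\le-z/8$ on $[N^{-2},N^2]$. Itô's formula for $e^{-\delta t}f(X_i)$ bounds the part of the integral where $N^{-2}\le X_i\le N^2$. Elsewhere $X_i\le N^{-2}(1+X_i^2)$. This proves (4.4).

For the upper bound on $V_N$, let $v=(F^\lambda_\varepsilon)^\eta$, regarded as a function of $(x,\alpha)$. The terms $h\cdot\nabla v$, $\Gamma v$ and $p$ are at most $K(|x|+\eta)$. By Lemma 3.2(b) for (4.1),
$$(\mathcal L^c-\delta)v+p\le K|x|+K_N\eta(1+|x|^2).$$
Apply Itô's formula, let $\eta\downarrow0$, and use (4.4).

For the lower bound, take a nearly optimal strategy for (4.1) and run it at speed $N^2$. Let $\Pi$ be its undiscounted payoff on the new time scale. Use it in (2.1) with a constant regular control, cancel $h$ by trading, and stop at the first switch if that precedes $\tau$. Put $\gamma=\delta-\Gamma_{\alpha\alpha}$. Since the switch is independent of $w$, the payoff is at least
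$$\int_0^\infty\gamma e^{-\gamma t}\,\mathbb E\Pi(t)\,dt-K\,\mathbb E\int_0^\tau e^{-\gamma t}|X|\,dt .$$
Lemma 3.2(c) and (4.2) give $\mathbb E\Pi(t)\ge\mathbb E\Pi(\tau)-K\mathbb E[|X(t)|1_{\{t<\tau\}}]$. Another use of (4.4) completes the proof. $\square$

Partition the species into classes $I$, placing $i$ and $j$ together when $\sigma_i(\alpha)=\sigma_j(\alpha)$. Let $\sigma_I$ be the common row. Let $x_I$ be $x$ with the coordinates outside $I$ set to zero.

**Theorem 4.2.** *Assume (A) and that all $\sigma_i(\alpha)\neq0$. The limit*
$$\Phi(x,\alpha)=\lim_{\varepsilon\downarrow0}F(\varepsilon x,\alpha)/\varepsilon$$
*exists, is positively homogeneous, and satisfies $\Phi(x,\alpha)=\sum_I\Phi(x_I,\alpha)$. In particular, if the rows $\sigma_i(\alpha)$ are distinct, then $\Phi(x,\alpha)=\widehat q(\alpha)\cdot x$, where $\widehat q_i(\alpha)=\Phi(e_i,\alpha)\ge q_i$.*

*As $N\to\infty$, $V_N$ converges locally uniformly to the following function $V_\infty$.*

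*(a) If $\lambda=0$, then $V_\infty=\Phi$.*

*(b) If $\lambda\ne0$, then for every sufficiently large $K_0$,*
$$
\Phi(x)-K_0\sqrt{|x|}\le V_\infty(x)\le\Phi(x)-q\cdot\lambda, \tag{4.5}
$$
*and*
$$
V_\infty(x)=\sup\mathbb E\big[\Pi(\tau)+g(X(\tau))\big],\qquad g(y)=\max\big\{q\cdot(y-\lambda),\ \Phi(y)-K_0\sqrt{|y|}\big\}. \tag{4.6}
$$
*The supremum is over strategies for (4.1) with $\varepsilon=0$ for which $\tau$ and $X$ are bounded.*

*Proof.* By Theorem 4.1 and the gradient bounds, it suffices to find the pointwise limit of $F^\lambda_\varepsilon$. Put $\mathcal E_i(t)=\exp(\sigma_i\cdot w(t)-\|\sigma_i\|^2t/2)$. Write $\mathcal E$ for the vector of these martingales and $\mathcal E_I$ for their common value on $I$.

*Step 1: one class.* Let $x=x_I$ and $0<a<a'$. Follow the path $a\mathcal E_I(t)x$, cancelling the drift by trading. Let $\theta$ be the minimum of $T$ and the time at which $a\mathcal E_I$ reaches $a'$. Then
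$$\|\sigma_I\|^2\,\mathbb E\int_0^\theta(a\mathcal E_I)^2dt\le\mathbb E\big(a\mathcal E_I(\theta)\big)^2\le aa' .$$
The probability of reaching $a'$ by time $T$ tends to $a/a'$. Lemma 3.2(a) therefore gives
$$
\frac{F(ax)}a\ge\frac{F(a'x)}{a'}-K|x|^2a' . \tag{4.7}
$$
Take the lower limit as $a\downarrow0$, and then the upper limit as $a'\downarrow0$. This shows that $\Phi(x_I)$ exists. It is homogeneous by its definition.

*Step 2: early trades can be postponed.* We claim that, for fixed $x\in\mathbb R_+^d$ and $T$,
$$
F^0_\varepsilon(x)-\mathbb E F^0_\varepsilon(x\circ\mathcal E(T))\to0\quad\text{as }\varepsilon\downarrow0 . \tag{4.8}
$$
Following $x\circ\mathcal E$ on $[0,T]$ costs $O(\varepsilon)$, so the lower limit is nonnegative.

For the upper limit, take an $\varepsilon$-optimal strategy. We may assume $\tau\ge T$, since one can sell everything and wait at zero. Let $\theta=T\wedge\inf\{t:|X(t)|\ge\varepsilon^{-1/4}\}$. By (4.3), $\mathbb P(\theta<T)\to0$. Variation of constants gives
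$$X(\theta)=x\circ\mathcal E(\theta)-\bar Y+\bar Z+\bar B,\qquad \bar Y_i=\mathcal E_i(\theta)\int_0^\theta\mathcal E_i^{-1}dY_i ,$$
where $\bar Z$ and $\bar B$ are formed in the same way from $Z$ and the drift. Since $\mathcal E_i$ is a martingale,
$$\mathbb E\bar Y=\mathbb EY(\theta),\qquad\mathbb E\bar Z=\mathbb EZ(\theta),\qquad\mathbb E|\bar B|\le KT\sqrt\varepsilon .$$
The gradient bounds in (4.2) give
$$F^0_\varepsilon(X(\theta))\le F^0_\varepsilon(x\circ\mathcal E(\theta))-q\cdot\bar Y+r\cdot\bar Z+K|\bar B| .$$
Insert this into Lemma 3.2(c). The trading terms cancel, leaving
$$F^0_\varepsilon(x)\le\mathbb EF^0_\varepsilon(x\circ\mathcal E(\theta))+o(1).$$
Since $\mathbb P(\theta<T)\to0$, we have $\mathbb E|\mathcal E(\theta)-\mathcal E(T)|\to0$. This proves (4.8).

*Step 3: different classes separate.* Compare $y$ with the largest of its parts $y_I$. By (4.2),
$$\Big|F^0_\varepsilon(y)-\sum_IF^0_\varepsilon(y_I)\Big|\le K\sum_{I\ne I'}\sqrt{|y_I|\,|y_{I'}|} .$$
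For $I\ne I'$,
$$\mathbb E\sqrt{\mathcal E_I(T)\mathcal E_{I'}(T)}=\exp\big(-\|\sigma_I-\sigma_{I'}\|^2T/8\big).$$
By Step 1 and dominated convergence, $\mathbb EF^0_\varepsilon(\mathcal E_I(T)x_I)\to\Phi(x_I)$. Together with (4.8), these facts give
$$\limsup_{\varepsilon\downarrow0}\Big|F^0_\varepsilon(x)-\sum_I\Phi(x_I)\Big|\le K|x|e^{-\kappa T}.$$
Letting $T\to\infty$ proves the assertions about $\Phi$ and part (a).

*Step 4: the cost of the constraint.* Let $\lambda\ne0$. We show that, for $x\in\mathcal S$,
$$
F^0_\varepsilon(x)-K_0\sqrt{|x|}\le F^\lambda_\varepsilon(x)\le F^0_\varepsilon(x)-q\cdot\lambda . \tag{4.9}
$$
The upper bound follows by selling the remaining stock at time $\tau$.

For the lower bound, apply Itô's formula to $\sum_i\log(1+X_i/a)$, where $a>0$. The second-order term is nonpositive, and it is at most $-\kappa$ when $|X|\ge a$. So (4.3) implies, with or without the constraint,
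$$
\mathbb E\int_0^\tau1_{\{|X|\ge a\}}dt\le K|x|/a . \tag{4.10}
$$
Take $a=\sqrt{|x|}$ and a nearly optimal strategy for $F_\varepsilon^0(x)$. Stop it at $\theta=\tau\wedge\inf\{t:|X(t)|\le a\}$. This loses at most $Ka$, by Lemma 3.2(c), and $\mathbb E\theta\le Ka$.

Let $\xi_i=0$ if $\lambda_i=0$. Otherwise let $d\xi_i=\xi_i\sigma_i\cdot dw$, started at $2\lambda_i$ and reset to $2\lambda_i$ whenever it reaches $\lambda_i$ or $3\lambda_i$. Itô's formula for $(\xi_i-2\lambda_i)^2$ shows that the expected number of resets up to $\theta$ is at most $K\mathbb E\theta$.

The path $X+\xi$ stays in $\mathcal S$. Besides the resets, it requires trading at a rate of at most
$$K\varepsilon(1+|X|)\le K+K\varepsilon|X|^2/a .$$
By (4.3), the total extra cost is at most $Ka$. Hence $F_\varepsilon^\lambda(x+2\lambda)\ge F^0_\varepsilon(x)-Ka$. The Lipschitz bound and $|x|\ge|\lambda|$ now give (4.9).

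*Step 5: the constrained limit.* Let $V_*$ be the supremum in (4.6). By (4.2) and (4.9), $\liminf F^\lambda_\varepsilon\ge g$. Any strategy allowed in (4.6) can be followed in (4.1) at a cost $O(\varepsilon)$. Lemma 3.2(a) and Fatou's lemma give $\liminf F_\varepsilon^\lambda\ge V_*$.

Conversely, take an $\varepsilon$-optimal strategy for $F^\lambda_\varepsilon(x)$ and fix $T>|x|$. Let $\theta=\tau\wedge T\wedge\inf\{t:|X(t)|\ge T\}$. By (4.3), and (4.10) with $a=|\lambda|$,
$$\mathbb P(\theta<\tau)\le K|x|/T .$$
Apply Lemma 3.2(c), and remove the trade at $\theta$ as follows.

- On $\{\theta=\tau\}$, that trade earns at most $q\cdot(X(\theta-)-\lambda)$.
- On $\{\theta<\tau\}$, its proceeds plus $F_\varepsilon^\lambda(X(\theta))$ are at most $F_\varepsilon^\lambda(X(\theta-))$. Since $|X(\theta-)|\le T$, this is at most $\Phi(X(\theta-))+o(1)$, uniformly.

Therefore
$$
F^\lambda_\varepsilon(x)\le\mathbb E\big[\Pi(\theta-)+g(X(\theta-))\big]+K_0\,\mathbb E\big[\sqrt{|X(\theta-)|}\,1_{\{\theta<\tau\}}\big]+o(1).
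$$
The first term is at most $V_*(x)+K\varepsilon T^3$, because the drift can be supplied by trading. The second is at most $K|x|/\sqrt T$, by the Cauchy–Schwarz inequality. Let $\varepsilon\downarrow0$ and then $T\to\infty$. This proves (4.6), and (4.5) follows from (4.9). $\square$

We next determine when the limit is the liquidation value. Let $\Phi_0(x)$ be the supremum of $q\cdot Y(s)-r\cdot Z(s)$ over finite horizons $s$ and deterministic controls of
$$
d\xi=-\xi\circ A\xi\,ds-dY+dZ,\qquad\xi\ge0,\quad\xi(0-)=x . \tag{4.11}
$$

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, fix $\alpha$ and any $\lambda\ge0$.*

*(a) If $M(\alpha)$ is copositive, then for $N\ge2$,*
$$0\le V_N(x,\alpha)-q\cdot(x-\lambda)\le K(1+|x|)N^{-2}\log N .$$

*(b) $V_\infty(\cdot,\alpha)$ is the liquidation value if and only if $\Phi(x,\alpha)=q\cdot x$ for all $x$.*

*(c) If all rows $\sigma_i(\alpha)$ coincide, then $\Phi=\Phi_0$. In this case $V_\infty(\cdot,\alpha)$ is the liquidation value if and only if $M(\alpha)$ is copositive.*

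*Proof.* For (a), take $\nu=q$ in (4.2) and use Theorem 4.1. Part (b) is immediate if $\lambda=0$. Otherwise it follows from (4.5) and the homogeneity of $\Phi$.

For (c), let $\mathcal E$ denote the common exponential martingale, and put $s(t)=\int_0^t\mathcal E(t')\,dt'$. If $X$ solves (4.1) with $\varepsilon=1$ and $\lambda=0$, then each path of $X/\mathcal E$ solves (4.11) on the clock $s$. Its controls are $\int\mathcal E^{-1}dY$ and $\int\mathcal E^{-1}dZ$. Let $\Pi_0$ be its payoff on that clock. As in Step 2 above,
$$\mathbb E\,\Pi(T)=\mathbb E\big[\mathcal E(T)\,\Pi_0(s(T\wedge\tau))\big].$$
This gives $F\le\Phi_0$.

Conversely, run any deterministic strategy on the clock $s$, stopping at time $T$ at the latest. Under the measure $\mathcal E(T)\,d\mathbb P$, the process $\log\mathcal E$ is a Brownian motion with positive drift. So the clock passes the deterministic horizon with probability tending to one as $T\to\infty$. Hence $F=\Phi_0$.

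Rescaling time shows that $\Phi_0$ is homogeneous, so $\Phi=\Phi_0$. If $v\ge0$ and $v\cdot Mv<0$, then $q\cdot\xi$ initially increases along the uncontrolled solution from $v$. Thus $\Phi_0(v)>q\cdot v$. $\square$

The excess over liquidation is not caused by degeneracy of the noise. The next result holds for arbitrary nonzero rows $\sigma_i$, including independent noises. Write $q^{(s)}=(s,q_2,\dots,q_d)$.

**Theorem 4.4.** *Fix $\alpha$, with all $\sigma_i(\alpha)\ne0$. Suppose that $Q^{q^{(s)}}$ is strictly copositive for some $s\in[q_1,r_1]$, and let*
$$s^*=\min\{s\ge q_1:\ Q^{q^{(s)}}\text{ is copositive}\}.$$
*Keep $r_1$ fixed and let $r_i\downarrow q_i$ for $i\ge2$. Then $\Phi(x)$ increases to $q^{(s^*)}\cdot x$ for every $x\ge0$.*

*Proof.* By (4.2),
$$x_1\Phi(e_1)+\sum_{i\ge2}q_ix_i\le\Phi(x)\le q^{(s^*)}\cdot x .$$
It remains to bound $\Phi(e_1)$ from below, and we may assume $s^*>q_1$.

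The admissible strategies do not depend on $r$. Hence $F$ increases to the value $F_*$ of the problem with $r_i=q_i$ for $i\ge2$. By the gradient bounds,
$$F_*(x)=f(x_1)+\sum_{i\ge2}q_ix_i,$$
where $f$ is Lipschitz and $f(0)=0$. Parts (a) and (b) of Lemma 3.2 apply to $F_*$, since their proofs do not need strict inequalities between $q$ and $r$.

Let $q_1\le s<s^*$, and choose $v\ge0$ with $Q^{q^{(s)}}(v)<0$. Since $Q^{q^{(s^*)}}(v)\ge0$, we have $v_1(Av)_1>0$. Normalize so that $v_1=1$, and put $a=(Av)_1>0$.

Evaluate the inequality of Lemma 3.2(b) at the points $zv$, divide by $z^2$, and let $\eta\downarrow0$. In the sense of distributions on $(0,\infty)$,
$$\tfrac12\|\sigma_1\|^2f''-a(f'-s)\le Q^{q^{(s)}}(v)<0 .$$
Thus $e^{-2az/\|\sigma_1\|^2}(f'(z)-s)$ is nonincreasing. It tends to zero at infinity, so $f'\ge s$. Letting $s\uparrow s^*$ gives $f(z)\ge s^*z$.

The constant in (4.7) is uniform for bounded $r$. Therefore $\lim\Phi(e_1)\ge s^*-Ka'$ for every $a'>0$, which completes the proof. $\square$

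## 5 Examples

Both examples have one regime, no regular control, and $p=0$.

**Example 5.1.** Consider the predator–prey drift
$$b_1=x_1(\mu_1-a_{11}x_1-a_{12}x_2),\qquad b_2=x_2(\mu_2+a_{21}x_1-a_{22}x_2),$$
with all $a_{ij}>0$ and independent nonzero noises. The form $Q^{q^{(s)}}$ is copositive exactly when $s\ge q_c$, and strictly copositive exactly when $s>q_c$, where
$$
q_c=q_2\Big(\frac{\sqrt{a_{11}a_{22}+a_{12}a_{21}}-\sqrt{a_{11}a_{22}}}{a_{12}}\Big)^2 .
$$
Assume $r_1>q_c$, so that (A) holds.

If $q_1>q_c$, both one-species principles hold. Confinement to a large box costs nothing, and $V_N$ tends to the liquidation value.

If $q_1<q_c$ and $N>0$, there are arbitrarily large $U$ for which $V\ne V^U$ inside the box. Read as a statement about all large $U$, the conjecture of [10] therefore fails on an open set of parameters. If moreover $\lambda=0$, then
$$V_N(x)\to\widehat q_1x_1+q_2x_2,\qquad\text{where }\widehat q_1\uparrow q_c\text{ as }r_2\downarrow q_2 .$$
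So $\widehat q_1>q_1$ when $r_2-q_2$ is small. By Theorem 4.3(b), the limit then differs from liquidation for every $\lambda$.

Keep $\lambda=0$ and $\widehat q_1>q_1$. Two further consequences follow.

First, renewing remains necessary for all large $N$. From $(x_1,0)$, a strategy without renewing involves only the prey. By Theorem 4.3(a) with $d=1$, it earns at most $q_1x_1+o(1)$.

Second, large noise can be better than no noise. Let $\mu_1,\mu_2\le0$ and $z_0=\delta/(2a_{21})$. Choose a smooth convex function $f$ that vanishes on $[0,z_0]$ and has slope $q_c-q_1$ on $[2z_0,\infty)$. Put $H=q\cdot x+f(x_1)$, so that $q\le\nabla H\le r$. For $x_1\ge2z_0$, copositivity gives $b\cdot\nabla H\le0$. For $x_1\le2z_0$,
$$b\cdot\nabla H\le q_2a_{21}x_1x_2\le\delta H .$$
Hence $V_0\le H$. For $0<x_1\le z_0$, we conclude that
$$V_0(x)=q\cdot x<\lim_{N\to\infty}V_N(x).$$

**Example 5.2.** For bounded renewing rates, [9, Proposition 2.3] states that $V=V^U$ on $[0,U]^d$ whenever
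$$
\sum_iq_i\big(b_i(x)-\delta(x_i-U)\big)<0\quad\text{for }\|x\|>U . \tag{5.1}
$$
We show that (5.1) is not sufficient. Let $L$ be large, and take
$$N=0,\quad\lambda=0,\quad q=(1,1),\quad a=\delta=k_1=L^{-2},\quad k_2=e^L,$$
$$b_1=-x_1(1+ax_1+10x_2),\qquad b_2=x_2(2-x_2+10x_1).$$
Then $\pi=1-\ell$, where
$$\ell=(x_2-1)^2+x_1+ax_1^2+\delta|x| .$$
If $\|x\|>3$, then $x_1\ge2$ or $x_2>\sqrt5$, so $\ell\ge3/2$. Thus (5.1) holds with $U=3$.

We may take $\tau=\infty$. Then $\widetilde J$ equals $1/\delta$ minus the expectation of the loss $\int_0^\infty e^{-\delta t}(\ell\,dt+k\cdot dZ)$. Start from $x=(0,e^{-L})$.

Consider a strategy confined to $[0,3]^2$. While $X_2\le1/2$,
$$\ell\ge\tfrac14+X_1\ge\tfrac{13}{128}(2+10X_1),\qquad d\log(X_2\vee e^{-L})\le(2+10X_1)\,dt+e^LdZ_2 .$$
If $X_2$ reaches $1/2$ by time $L$, the loss is at least $\frac{13}{128}e^{-1/L}(L-1)$. Otherwise the loss is at least $e^{-1/L}L/4$, which is larger.

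Now buy $L$ units of prey instead, and wait until $X_2=1$. Then sell the prey and hold $X_2=1$ by harvesting. During the wait, $(\log X_2)'\ge1+10X_1$, so $\int X_1dt\le L/10$. Also $(X_1+X_2)'\ge-2X_1$, so $X_1\ge L/2$ and the wait lasts at most $1/5$. The total loss is at most $L/10+2$.

Since $13/128>1/10$, we have $V(x)>V^3(x)$ for large $L$. Buying the prey at a large bounded rate changes the loss arbitrarily little. So the conclusion also holds in the setting of [9]. A stock that loses money can be worth holding because it feeds a valuable species. Step 1 in the proof of Theorem 3.4 is what controls this effect.

## 6 Further Remarks

For the models considered here, the two principles of [16] depend on prices as well as on ecology. Both can fail in an ordinary predator–prey system when predation increases the market value of the community at large population sizes. The large-noise gain is an expected value carried by rare outbreaks. It relies on risk neutrality and says nothing about persistence, for which see [8].

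Several questions remain. The confinement results do not decide the case of copositive matrices that fail (B). These are either borderline matrices or matrices whose graph contains a cycle with entries of both signs. We have also not proved that optimal strategies exist: Theorem 3.4 confines any that do, and it constructs confined nearly optimal ones. Finally, it would be useful to compute the effective prices $\widehat q_i$ for general renewing costs, and to treat additive noise.

## References

[1] Alvarez, L.H.R.: Singular stochastic control in the presence of a state-dependent yield structure. Stochastic Process. Appl. 86, 323–343 (2000)

[2] Alvarez, L.H.R., Shepp, L.A.: Optimal harvesting of stochastically fluctuating populations. J. Math. Biol. 37, 155–177 (1998)

[3] Bauer, M., Bernard, D.: Stochastic spikes and strong noise limits of stochastic differential equations. arXiv:1705.08163 (2017)

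[4] Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)

[5] Bernardin, C., Chetrite, R., Chhaibi, R., Najnudel, J., Pellegrini, C.: Spiking and collapsing in large noise limits of SDEs. arXiv:1810.05629 (2018)

[6] Clark, C.W.: Mathematical Bioeconomics. Wiley, New York (1976)

[7] Dianetti, J., Ferrari, G.: Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls. arXiv:2103.08487 (2021)

[8] Hening, A., Nguyen, D.H.: Coexistence and extinction for stochastic Kolmogorov systems. Ann. Appl. Probab. 28, 1893–1942 (2018)

[9] Hening, A., Tran, K.: Harvesting and seeding of stochastic populations: analysis and numerical approximation. J. Math. Biol. 81, 65–112 (2020). Statements are cited from arXiv:1911.00734.

[10] Hening, A., Tran, K., Phan, T.T., Yin, G.: Harvesting of interacting stochastic populations. J. Math. Biol. 79, 533–570 (2019). Statements are cited from arXiv:1810.05609.

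[11] Jouini, E., Kallal, H.: Martingales and arbitrage in securities markets with transaction costs. J. Econom. Theory 66, 178–197 (1995)

[12] Karatzas, I., Shreve, S.E.: Connections between optimal stopping and singular stochastic control. I. Monotone follower problems. SIAM J. Control Optim. 22, 856–877 (1984)

[13] Krylov, N.V.: On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. Probab. Theory Related Fields 117, 1–16 (2000)

[14] Lungu, E., Øksendal, B.: Optimal harvesting from interacting populations in a stochastic environment. Bernoulli 7, 527–539 (2001)

[15] Song, Q., Stockbridge, R.H., Zhu, C.: On optimal harvesting problems in random environments. SIAM J. Control Optim. 49, 859–889 (2011)

[16] Tran, K.Q., Le, B.T.N., Yin, G.: Harvesting of a stochastic population under a mixed regular-singular control formulation. arXiv:2110.14418 (2021)

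[17] Tran, K., Yin, G.: Optimal harvesting strategies for stochastic ecosystems. IET Control Theory Appl. 11, 2521–2530 (2017)
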